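# A 3/2-approximation algorithm for the general routing problem without repeated edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Jansen's form of the general routing problem (GRP), a tour visits each vertex of a set $V'$ exactly once and traverses each edge of a set $E'$ at least once. We ask what happens if edges may not be repeated either, so that the tour is a closed trail. This can raise the optimum by an unbounded factor. For complete graphs with triangle inequality we give a deterministic polynomial algorithm which decides whether such a trail exists and, if so, finds one of cost at most 3/2 times the optimum. The same holds if every edge has its own positive bound on the number of traversals. In particular, the cheapest extension of a graph to a simple eulerian graph can be approximated within 3/2 for metric costs.

*Keywords:* Analysis of algorithms, routing problems, eulerian graphs, matroid parity

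## 1. Introduction

Many routing problems ask for a cheapest closed walk through prescribed parts of a network. These parts are vertices in the traveling salesman problem (TSP), edges in the rural postman problem (RPP), and both in the general routing problem (GRP) of Orloff [15]. All three problems are NP-hard. Without the triangle inequality the TSP has no constant approximation ratio, unless P = NP [17].

For metric costs, Christofides [4] and Serdyukov [19] obtained the ratio $\frac32$ for the TSP. Their method was carried over to the RPP by Frederickson [7] and to the GRP by Jansen [10]. Ratios slightly below $\frac32$ are now known for the TSP, by Karlin, Klein and Oveis Gharan [11], and for the RPP, by Li, Li, Li, Xie and Yang [13].

Jansen's problem treats its two kinds of requirements differently. A vertex of $V'$ is visited *exactly* once, but an edge of $E'$ is traversed *at least* once. Can the ratio $\frac32$ be kept if the edges may not be repeated either? This is the situation of a vehicle which must not return over a line it has just painted. The postman algorithms above do not apply, because they correct parities by traversing required edges again.

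For unit costs, the problem of extending a graph to a simple eulerian graph was solved by Boesch, Suffel and Tindell [2]; see also Dabrowski, Golovach, van 't Hof and Paulusma [5]. Dorn, Moser, Niedermeier and Weller [6] studied exact algorithms for weighted eulerian extensions. For metric costs we know of no earlier approximation guarantee when repeated edges are forbidden.

In this paper we obtain the ratio $\frac32$ for complete graphs with triangle inequality. In fact we need only a condition on the edges between different components of $(V,E')$. The result contains Jansen's bound for the GRP. It also covers the TSP with several salesmen at one depot, studied by Frieze [8], and the metric many-visits TSP [1] with requests given in unary, where our loop costs need not satisfy the triangle inequality.

Each of the three steps of Christofides' method has to be changed. The spanning tree is replaced by a structure found by weighted matroid parity, a tool which Prömel and Steger [16] used to approximate Steiner trees. The matching is computed in a modified metric. The short-cuts are chosen all at once, by a theorem of Lovász and Cherkassky.

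## 2. Definitions and the GRP

An instance consists of a connected multigraph $G=(V,E)$ with $n$ vertices, rational costs $c\ge 0$, and sets $V'\subseteq V$ and $E'\subseteq E$. Loops occur only in $E'$. Let $\operatorname{dist}$ denote the shortest-path distance in $G$. Let $d(v)$ be the degree of $v$ in $(V,E')$, and let $T$ be the set of vertices with odd $d(v)$.

A *tour* is a closed trail, that is, a closed walk without repeated edges, which contains $E'$ and visits each $v\in V'$ exactly $\max\{1,\lceil d(v)/2\rceil\}$ times. For $d(v)\le2$ this means exactly once. For $d(v)>2$ a single visit is impossible, and we allow the least possible number. The *trail GRP* asks for a tour of minimum cost $C_{opt}$.

The vertices of $V'$ and the ends of the edges of $E'$ are *required*. The edges of $E'$ split them into $k$ connected components, whose vertex sets we call *classes*. The number of further edges allowed at a vertex $v$ is

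$$
b(v)=\begin{cases}\infty & \text{if } v\notin V',\\ 2&\text{if } v\in V' \text{ and } d(v)=0,\\ 1&\text{if } v\in V'\cap T,\\ 0&\text{otherwise.}\end{cases}
$$

A vertex is *open* if $b(v)>0$. Note that an open vertex outside $T$ has $b(v)\ge2$. We make the following assumption, which holds in every complete graph with triangle inequality.

**(Δ)** *Any two open vertices $u,v$ in different components of $(V,E')$ are joined by an edge of cost $\operatorname{dist}(u,v)$.*

We fix one such edge for each pair and call it the *link* $uv$. A link never belongs to $E'$.

A set $A\subseteq E\setminus E'$ is *admissible* if its vertices of odd degree are exactly those of $T$ and if $\deg_A(v)\le b(v)$ for all $v$. The edges of a tour outside $E'$ form an admissible set. Conversely, let $k\ge2$, let $A$ be admissible, and suppose that one component of $(V,E'\cup A)$ contains all classes. Then an Euler tour of this component is a tour.

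If $k=1$ and $E'\neq\emptyset$, the problem is solved exactly as in [10]. We match the vertices of $T$ at minimum cost by paths in $E\setminus E'$ without interior vertices in $V'$, and keep the edges used an odd number of times. The other instances with $k\le1$ are trivial. From now on let $k\ge2$.

Jansen's heuristic connects the classes by a minimum spanning tree, adds a minimum matching on the vertices of odd degree, and takes short-cuts. The matching may repeat an edge, and this cannot always be repaired cheaply. As an example, take five vertices $a_1,a_2,a_3,a_4,y$ at mutual distance 1 and a vertex $z$ at distance $\ell\ge1$ from all of them. Let $V'=\{y\}$ and let $E'$ consist of the six edges $a_ia_j$. If edges may be repeated, the optimum is 9. In a trail every $a_i$ needs an edge to $y$ or $z$, and $y$ accepts only two, so $C_{opt}=8+2\ell$.

We use two known results.

**Theorem 2.1** (Iwata and Kobayashi [9]). *Let a family of vectors in a space over $GF(2)$ be partitioned into weighted pairs. In polynomial time one can find a basis of the space which is a union of pairs and has minimum weight, or decide that there is none.*

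**Theorem 2.2** (Lovász [14], Cherkassky [3]; see [18, Ch. 73]). *Let a multigraph with at least two terminals be given in which every non-terminal has even degree. Let $\lambda(t)$ be the minimum size of an edge cut separating the terminal $t$ from all other terminals. Then there are $\frac12\sum_t\lambda(t)$ edge-disjoint paths, each joining two different terminals. They can be found in polynomial time.*

## 3. Heuristic for the trail GRP

Our first step connects the classes and, at the same time, supplies an edge to all vertices of $T$ except at most one in each class.

An *inner path* is a path in $E\setminus E'$ which joins two vertices of $T$ in the same class and has no interior vertex in $V'$. A *skeleton* consists of a family $N$ of inner paths and a multiset $L$ of links between required vertices. Each end of a link in $L$ carries at most one of the labels *anchor* and *tree*, and each link has at least one label. We demand the following.

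**(S1)** There are exactly $k-1$ tree labels. The links carrying them, the *tree links*, form a spanning tree on the classes.

**(S2)** Anchor labels occur only at vertices of $T$. For $x\in T$, the number of anchor labels at $x$ plus the number of paths of $N$ ending at $x$ is at most one. If it is zero, $x$ is *exposed*. Each class has at most one exposed vertex.

**(S3)** For every vertex $v$ and every class $K$, at most $b(v)$ links of $L$ join $v$ to $K$.

In particular $|L|\le2n$. Let $F$ be the multiset union of $L$ and the paths of $N$. The cost of the skeleton is $c(F)$.

**Lemma 3.1.** *In polynomial time one can find a skeleton of minimum cost or decide that there is none.*

**Proof.** We build a graph $\Gamma$. It has a node $x$ for each $x\in T$, a node $z_K$ for each class $K$, and a node $g_{JK}$ for each unordered pair of classes. For every open vertex $v$ in a class $J$ and every class $K\ne J$, it has $\min\{b(v),2n\}$ *ports* of type $(v,K)$. Each port consists of three new nodes $p,q,z$. The edges are as follows.

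- Each such port has the edges $pq$, $qz$, $qg_{JK}$ and, if $v\in T$, $qv$, all of weight 0.
- For open vertices $v\in J$ and $w\in K$ with $J\neq K$, every $p$-node of type $(v,K)$ is joined to every $p$-node of type $(w,J)$, with weight $\operatorname{dist}(v,w)$.
- Two nodes $x,y\in T$ are joined if there is an inner path between them. The weight is the cost of a cheapest one.
- Each $x\in T\cap K$ is joined to $z_K$, and all $z$-nodes of both kinds are joined to each other, with weight 0.

Give $g_{JK}$ the incidence vector of $\{J,K\}$ over $GF(2)$. Give every other node a unit vector in a coordinate of its own. If necessary, add one more $z$-node, joined to the others with weight 0, so that the span of all these vectors has even dimension.

Every edge of $\Gamma$ defines a pair of vectors. The bases consisting of pairs correspond to those matchings which cover a set of $g$-nodes forming a spanning tree on the classes, and all nodes of the other kinds. Theorem 2.1 finds a cheapest such matching.

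In such a matching, an edge between two $p$-nodes gives a link. Its end $v$ gets the label anchor, the label tree or no label, according as the $q$-node of its port is matched to $v$, to a $g$-node or to its $z$-node. An edge $xy$ gives an inner path, and an edge $xz_K$ makes $x$ exposed. After deleting unlabelled links we have a skeleton of no greater cost.

Conversely, a skeleton defines matching edges of the same cost by these rules, since (S3) provides enough ports. In each unused port we take $pq$. The number of $z$-nodes left over is even, because the dimension is even, and we match them to each other. □

Next we correct the parities. A *landmark* is a vertex of $T$ or an end of a link in $L$. Let $\bar V$ be the set of vertices of odd degree in the multiset union of $E'$ and $F$. All of them are landmarks.

A tree link $uv$ is *lonely* if $u,v\notin T$ and no other edge of $F$ meets $u$ or $v$. We must prevent the matching from simply doubling such a link.

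A *bypass* is a path in $E\setminus E'$ whose vertices all have $b\ge2$ and whose ends are joined by a link not on the path. A *detour* for a lonely link $uv$ is a walk of one of two forms:

(a) a shortest path from $u$ to a landmark $t\notin\{u,v\}$, followed by a shortest path from $t$ to $v$;

(b) a shortest path from $u$ to some $w$, a bypass from $w$ to some $w'$, and a shortest path from $w'$ to $v$.

For a lonely link $uv$ let $\omega(u,v)$ be the cost of a cheapest detour, or $\infty$ if there is none. It is found by trying all $t$ and all pairs $w,w'$. For every other pair of landmarks let $\omega=\operatorname{dist}$. By (a), $\omega$ satisfies the triangle inequality on the landmarks.

**Algorithm 3.2.**

(1) Compute a skeleton of minimum cost. If there is none, stop: no tour exists.

(2) Compute a perfect matching $M$ on $\bar V$ with minimum weight $\omega(M)$. If $\omega(M)=\infty$, stop: no tour exists.

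(3) For each pair in $M$, add to $F$ a cheapest detour if the pair is a lonely link, and a shortest path otherwise. Call the resulting multigraph $D$.

(4) Compute an admissible set $A$ by Lemma 3.5.

(5) Apply Algorithm 3.6 to $A$.

(6) Output an Euler tour of the component of $(V,E'\cup A)$ which contains the classes.

To analyse the first three steps, suppose that a tour exists. Let $A^*$ be the set of edges of an optimal tour outside $E'$. We pair the edges of $A^*$ at every vertex. At a vertex which is not required we pair them as the tour does. At a required vertex we pair them arbitrarily, with one edge left over at each vertex of $T$.

This splits $A^*$ into closed and open trails, and each vertex of $T$ is an end of exactly one open trail. Every passage of the tour from one class to the next lies within a single trail, so these trails connect the classes. We simplify them as follows.

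(i) An open trail which meets only one class is replaced by a path in it with the same ends. Its interior vertices have $b\ge2$, and a vertex of $V'$ with $b=2$ is a class by itself. Hence this is an inner path.

(ii) On any other open trail we keep the two ends and one visit to each further class which it meets. Joining consecutive kept vertices by links gives a *link path*.

(iii) On a closed trail which meets at least three classes we keep one visit to each of them. Joining these by links gives a *link cycle*.

(iv) On a closed trail which meets exactly two classes we choose vertices $w,w'$, one in each class. They split it into two trails. One of these avoids the link $ww'$ and so contains a bypass from $w$ to $w'$. The other costs at least $\operatorname{dist}(w,w')$. We keep the link and the bypass.

The remaining closed trails are dropped. The new objects still connect the classes. Let $C_1$ be the total cost of the objects in (i)–(iii). Let $C_2$ be the cost of the links in (iv), and $C_3$ that of the bypasses. Then

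$$c(E')+C_1+C_2+C_3\le C_{opt}.\tag{1}$$

**Lemma 3.3.** *There is a skeleton of cost at most $C_1+C_2$.*

**Proof.** Let $N$ consist of the paths in (i), and $L$ of all links in (ii)–(iv). On each link path put an anchor label at both extreme ends. Then every vertex of $T$ is served exactly once, by a label or by a path of $N$.

Choose links of $L$ which form a spanning tree on the classes, and root this tree. Give each chosen link a tree label at its end in the child class, overwriting an anchor label if there is one. This exposes at most one vertex per class. Finally delete the unlabelled links. Condition (S3) holds because $\deg_L(v)\le\deg_{A^*}(v)\le b(v)$. □

For the matching we need a closed walk which never passes too directly between the ends of a lonely link. We obtain it by choosing transitions in an Euler tour, in the spirit of Kotzig [12].

**Lemma 3.4.** *For every skeleton, $\omega(M)\le\frac12\bigl(c(E')+C_1\bigr)+C_3$.*

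**Proof.** We first define closed walks, called *rings*. Consider the multigraph on the required vertices which consists of $E'$ and of one edge between the ends of each path in (i) and (ii). All its degrees are even. In each component take an Euler tour, possibly a single vertex, and expand the added edges into their paths. The result is the *home ring* of the classes in that component. Every link cycle is a further ring. So is every bypass in (iv), traversed forth and back. The total cost of the rings is $c(E')+C_1+2C_3$.

A *stop* is an interior vertex of a link path, a vertex of a link cycle, or an end of a bypass in (iv), regarded as a position on its ring. On a link path or link cycle, a stop is the only vertex of its class. Form a multigraph on the rings in which each stop gives an edge from its ring to the home ring of its class. This multigraph is connected. Fix a spanning tree of it, and call the stops in this tree *junctions*.

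For every landmark and every junction, put a *mark* on the home ring of its class, at a place where the unexpanded Euler tour visits that vertex. Several marks at the same visit are placed one after another at distance zero. Now glue every junction to its mark. At a gluing point two arms of one ring meet two arms of another. There are two ways of pairing the former with the latter. Since the rings are glued along a tree, every choice of pairings gives a single closed walk $Z$ which runs through each ring once.

We choose the pairings as follows. Let $s$ be a junction in a class $K$. An arm of the home ring at the mark of $s$ *points to* a class $J$ if the next mark in its direction belongs to a landmark of $K$ which has a lonely link to $J$. An arm points to at most one class. Suppose that

- $s$ lies on a link path or link cycle, and its two neighbours there are in different classes $J_1,J_2$; and
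- the next marks in the two directions of the home ring are different.

By (S1) the two home arms do not point to the same class. So we can choose the pairing in such a way that, for $i=1,2$, no arm pointing to $J_i$ continues towards the neighbour in $J_i$. At all other junctions the pairing is arbitrary.

Let $u,v$ be landmarks whose marks are consecutive on $Z$ among the marks of landmarks, and let $S$ be the part of $Z$ between them. We claim that

$$\omega(u,v)\le c(S).\tag{2}$$

This is clear unless $uv$ is lonely, so let $uv$ be lonely with $u\in K$ and $v\in J$. If $S$ contains a vertex of $T$, then (2) follows from (a). If $S$ contains a whole bypass, it follows from (b). If $S$ contains an open vertex $z\notin T$ of a third class, then the links $uz,zv$ form a bypass of cost at most $c(S)$, and (2) follows again. Assume that none of these three cases occurs.

From a mark, $S$ follows the home ring along edges of $E'$ up to the next mark, since every expanded path begins in $T$. If this mark belongs to a junction $s$, then $S$ turns onto the ring of $s$. This is not the ring of a bypass, because $S$ would traverse the whole bypass. So $S$ follows a link from $s$ to a stop $s'$, and one of $s,s'$ lies in $K$ and the other in $J$. The stop $s'$ is a junction, since otherwise $S$ would continue to a vertex of $T$ or of a third class. Hence $S$ enters a home ring at the mark of $s'$.

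Such a crossing occurs at least once, because edges of $E'$ do not leave $K$. Two crossings would use different link paths or link cycles. Their four distinct junctions would then form a closed trail in the spanning tree of the rings, which is impossible. So $S$ runs from the mark of $u$ to the next mark, that of a junction $s\in K$. It crosses to a junction $s'\in J$ and runs on to the next mark, that of $v$.

At $s$, therefore, an arm pointing to $J$ continues towards $s'\in J$. The other neighbour of $s$ on its link path or link cycle lies neither in $K$ nor in $J$. By our choice of pairing, the next marks in the two directions of the home ring must coincide. Thus $u$ is the only landmark of $K$. In the same way $v$ is the only landmark of $J$. Since $uv$ is lonely, no other tree link meets $K$ or $J$, and so $k=2$. But the other neighbour of $s$ lies in a third class. This contradiction proves (2).

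By (2) there is a cyclic order of the landmarks with $\omega$-length at most $c(Z)$. By the triangle inequality for $\omega$, the induced cyclic order of $\bar V$ is no longer. It splits into two perfect matchings, one of which has weight at most $\frac12c(Z)$. □

The multigraph $D$ is now cheap enough, and its vertices of odd degree are those of $T$. But it may contain copies of required edges, repeat other edges and violate the bounds $b$. It remains to take short-cuts.

We regard the copies of an edge in $D$ as distinct, and we ignore the isolated vertices of $D$. A set $A\subseteq E\setminus E'$ is *embedded* in $D$ if every $e\in A$ has a *route*, that is, a trail in $D$ between the ends of $e$ with cost at least $c(e)$, and these routes are edge-disjoint. In this case $c(A)\le c(D)$. Any trail between the ends of a link can serve as its route.

**Lemma 3.5.** *In polynomial time one can find an admissible set $A$, embedded in $D$, such that every component of $D$ contains a route.*

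**Proof.** First let $Q$ be a component of $D$ which does not meet $T$. It is eulerian. It contains an edge of $F$, and all its edges from $F$ are tree links.

If $Q$ contains two tree links, it has three open vertices in different classes. We take the three links between them and route these along an Euler tour of $Q$. Otherwise the only tree link $uv$ in $Q$ is lonely, and $u,v$ are the only landmarks in $Q$. They are then matched to each other by a detour of form (b). We take the edges of its bypass, each being its own route, and the link $ww'$, routed along the rest of the detour and the link $uv$. In both cases we have taken a cycle on vertices with $b\ge2$.

Now let $H$ be the union of the other components of $D$, without the edges of the paths in $N$. Put $\sigma(v)=1$ if $v\in T$ is not an end of a path in $N$, and $\sigma(v)=0$ otherwise. We shall modify $H$, $N$ and $\sigma$ until $H$ contains edge-disjoint paths between different classes, exactly $\sigma(v)$ of which end at each vertex $v$.

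Let $r(v)=\max\{0,\min\{b(v),n\}-\sigma(v)\}$ for required $v$, and $r(v)=0$ otherwise. Both $\sigma$ and $r$ are extended to sets by summation. For a class $K$ and $Y\subseteq V$ let

$$f_K(Y)=\sigma(Y\cap K)-\sigma(Y\setminus K)-\delta_H(Y),$$

where $\delta_H(Y)$ is the number of edges of $H$ leaving $Y$. Let $H^+$ arise from $H$ by adding a terminal $t_K$ for each class $K$, joined to each $v\in K$ by $\sigma(v)$ edges. Exactly $\sigma(K)-f_K(Y)$ edges of $H^+$ leave $Y\cup\{t_K\}$. Hence an inclusion-minimal maximizer of $f_K$ is found by a minimum cut computation.

We maintain three conditions for all $v$, $K$ and $Y$:

$$\sigma(v)\equiv\deg_H(v)\pmod 2,\tag{3}$$

$$\sigma(v)+\deg_N(v)\le b(v),\tag{4}$$

$$f_K(Y)\le1+r(Y\setminus K).\tag{5}$$

By (3), all values $f_K(Y)$ are even.

At the start (3) and (4) are clear. For (5), consider the vertices counted by $\sigma(Y\cap K)$. All but at most one carry an anchor label, and these labels lie on distinct links. Such a link either leaves $Y$ or ends at some $v\in Y\setminus K$. By (S3), at most $\min\{b(v),n\}\le\sigma(v)+r(v)$ of them end at $v$. This gives (5).

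Suppose that some $f_K$ has a positive maximum, and let $Y$ be an inclusion-minimal maximizer. Then $f_K(Y)\ge2$, so by (5) there is a vertex $v\in Y$ in a class $J\ne K$ with $r(v)>0$. We *raise* $v$ as follows. If a path of $N$ has ends $v$ and $w$, we move it from $N$ to $H$ and increase $\sigma(v)$ and $\sigma(w)$ by one. Otherwise we increase $\sigma(v)$ by two.

This preserves (3). It also preserves (4), because in the second case $v\in V'$ is possible only with $b(v)=2$ and $\sigma(v)=\deg_N(v)=0$.

We check (5). For a class other than $J$, its left side falls at least as much as its right side. For the class $J$ and a set $X$, the right side is unchanged. If $v\notin X$, the left side does not grow, since a moved path with $w\in X$ leaves $X$. If $v\in X$, it grows by at most two. In this case, before the raise,

$$f_K(Y)+f_J(X)\le f_K(Y\setminus X)+f_J(X\setminus Y).$$

Indeed, $\delta_H(Y)+\delta_H(X)\ge\delta_H(Y\setminus X)+\delta_H(X\setminus Y)$, and the two $\sigma$-terms of a vertex in $X\cap Y$ have sum at most zero because $K\cap J=\emptyset$. Since $v\in X\cap Y$, minimality and parity give $f_K(Y\setminus X)\le f_K(Y)-2$. Therefore

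$$f_J(X)\le f_J(X\setminus Y)-2\le r(X\setminus J)-1,$$

and (5) still holds after the raise.

Each raise decreases $r(V)$. So after at most $n^2$ raises we have $f_K\le0$ for all $K$, which means $\lambda(t_K)=\sigma(K)$ in $H^+$. By (3), Theorem 2.2 applies and gives $\frac12\sigma(V)$ edge-disjoint paths between different terminals. Their first and last edges are all the edges at the terminals. Deleting these edges leaves the desired paths in $H$. Their ends are open by (4).

For each of these paths take the link between its ends, with the path as its route. Add the edges of the paths still in $N$, each being its own route. In the resulting multiset a vertex $v$ has degree $\sigma(v)+\deg_N(v)$. This is at most $b(v)$ by (4), and by (3) it is odd exactly for $v\in T$.

Keep one copy of every edge of odd multiplicity and discard the rest. The vertices of $T$ still have odd degree, so every component of $D$ which meets $T$ contains a route. Together with the cycles chosen in the other components, this is the required set $A$. □

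The set $A$ need not connect the classes. We restore the connections by exchanges like those used for unit costs in [5], and we pay for them with the routes. A *piece* is a component of $(V,E'\cup A)$.

**Algorithm 3.6.**

(1) For each component of the subgraph of $D$ formed by the edges on no route, insert an Euler tour of it into a route which meets it.

(2) Apply steps (3) and (4) as long as one of them is possible.

(3) Let $xy,x'y'\in A$ lie in different pieces, and let their routes share a vertex $z$. Replace them by the links $xx',yy'$, and recombine the routes at $z$.

(4) Let the route of $xy\in A$ contain an open vertex $z$ of another piece with $\deg_A(z)=0$. Replace $xy$ by the links $xz,zy$, and cut the route at $z$.

**Lemma 3.7.** *Algorithm 3.6 makes fewer than $n$ exchanges. At its end, $A$ is admissible and embedded in $D$, and all classes lie in one piece.*

**Proof.** Both $D$ and the union of the routes have $T$ as their set of odd vertices. So the components in step (1) are eulerian. Each of them meets a route, because every component of $D$ contains one. From then on the routes cover $D$.

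Every new link joins open vertices of different pieces. It therefore exists by (Δ) and is not yet in $A$. The two new links of an exchange are distinct, since $x\ne y$. Step (3) changes no degree. In step (4) we have $z\notin T$, so $b(z)\ge2$. Thus $A$ stays admissible and embedded.

All degrees in a piece are even, so the removal of one edge leaves it connected. Hence every exchange merges two pieces, and there are fewer than $n$ exchanges.

Consider a component $Q$ of $D$ at the end. The routes cover $Q$ and step (3) is impossible, so all edges routed in $Q$ lie in one piece. This piece contains every open vertex $z$ of $Q$. For if $\deg_A(z)>0$, then $z$ is an end of such an edge, and otherwise this follows because step (4) is impossible. In particular the two ends of every tree link lie in the same piece. By (S1) all classes lie in one piece. □

We can now state the main result.

**Theorem 3.8.** *For instances of the trail GRP which satisfy (Δ), there is a deterministic polynomial algorithm which decides whether a tour exists and, if so, finds a tour of cost at most $\frac32C_{opt}$.*

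**Proof.** The case $k\le1$ was treated in Section 2. For $k\ge2$ we use Algorithm 3.2. If it passes steps (1) and (2), then by Lemmas 3.5 and 3.7 it outputs a tour of cost at most $c(E')+c(D)$. If a tour exists, it passes these steps by Lemmas 3.3 and 3.4. These lemmas and inequality (1) give

$$c(E')+c(D)\le\bigl(c(E')+C_1+C_2+C_3\bigr)+\tfrac12\bigl(c(E')+C_1\bigr)\le\tfrac32C_{opt}.\qquad\square$$

**Corollary 3.9.** *Let a complete graph with triangle inequality be given. Each of the following problems has a polynomial $\frac32$-approximation algorithm which also decides feasibility.*

(1) *The GRP in which each edge $e$ may be traversed at most $m(e)$ times, for given $m(e)\in\{1,2,\ldots,\infty\}$.*

(2) *Finding a connected spanning simple eulerian subgraph which contains a given edge set and has minimum total cost.*

(3) *Finding a cheapest closed walk which visits each vertex $i$ exactly $r_i\ge1$ times, with the $r_i$ given in unary, where each loop has an arbitrary nonnegative cost or is forbidden.*

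**Proof.** (1) No edge is needed more than twice. Replace $e$ by $\min\{m(e),2\}$ parallel copies, one of which is required if $e\in E'$.

(2) Take $V'=\emptyset$ and add a required loop of cost zero at every vertex.

(3) Replace vertex $i$ by a star with $2r_i$ required edges of cost zero, and put all vertices into $V'$. Join leaves of different stars at the original cost. Join leaves of the same star at the cost of the loop, if the loop is allowed. Then (Δ) holds, and tours correspond to connected multigraphs with degrees $2r_i$. □

We return to the example of Section 2, where $T=\{a_1,a_2,a_3,a_4\}$. By (S3) at most two of these vertices carry an anchor label, and at most one is exposed. So every skeleton contains an inner path through $z$. A cheapest skeleton consists of the path $a_3,z,a_4$ and the link $a_1y$, with an anchor label at $a_1$ and a tree label at $y$. Then $\bar V=\{a_2,y\}$, and the matching adds $a_2y$. The resulting tour has the optimal cost $8+2\ell$.

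We do not know whether the trail GRP admits a ratio below $\frac32$. The improvement for the RPP in [13] joins the required edges by shortest paths which may traverse them again, so it does not carry over directly.
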